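# Policy Aggregation with Unequal Quantile Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which quantiles can be promised to agents who must share one policy in a Markov decision process. Alamdari, Ebadian, and Procaccia found the best promise that treats arbitrarily many agents alike, which is about $1/e$. We determine all the promises that can be kept, equal or not. Our characterization holds for every number of agents and of state-action pairs, and is tight up to an absolute constant factor in the logarithmic deviation from the best equal promise. It shows that favoring an agent by a small amount $t$ costs the others only order $t^2$ in large instances. The main tool is a dimension-free stability estimate for Grünbaum's inequality.

## 1 Introduction

An AI system that acts for many people must reconcile their reward functions, even though these have no common scale. Alamdari, Ebadian, and Procaccia [1] call this problem *policy aggregation*. They measure an agent's satisfaction with a policy by its *quantile*, the fraction of the state-action occupancy polytope that the agent considers no better. Their main fairness result [1, Theorem 2] says that, with $\ell$ state-action pairs, some policy gives everyone a quantile of at least $(1-1/\ell)^{\ell-1}\ge 1/e$.

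That policy is the centroid of the polytope, and it makes the same promise to everyone. Yet some agents may be owed more than others. This leads us to ask: *Which vectors of quantiles can be guaranteed in every instance?*

One might expect that whatever is promised to one agent must be taken from each of the others, since any of them could be that agent's direct opponent. This turns out to be far too pessimistic.

**Our approach.** An agent whose quantile at the centroid is close to $1/e$ has a nearly exponential return distribution. We show that this nearly determines the third moments of the polytope in that agent's direction, with an error that does not depend on the dimension. Third moments are linear in the direction. Consequently, agents who are in conflict cannot all be close to the worst case unless the conflict is spread thinly over many of them.

**Our results.** For $n$ agents, let $m=\min\{n,\ell\}$ and $q_m=(1-1/m)^{m-1}$. Write the promise to agent $i$ as $q_me^{b_i}$, and consider the condition
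$$
\langle p,b\rangle\le \kappa\Big(\|p\|_2^2-\frac1m\Big)\quad\text{for all probability vectors $p$ with at most $m$ nonzero entries.}
$$
Theorem 1 in Section 5 shows that this condition is sufficient when $\kappa$ is an absolute constant $c>0$, and necessary when $\kappa=2$. The single point $b=0$ already implies the theorem of [1]. We draw two consequences, both tight up to constants.

- Favoring $k\le m/2$ agents by a factor $e^t$ lowers the logarithm of the common guarantee by $\Theta(\min\{t,\;kt^2+kt/m\})$. An equal guarantee gives only the bound $t$.
- Without anyone dropping below $1/e$, any $k\le m$ agents can be promised $1/e+\Theta(1/\sqrt{km})$. An equal guarantee gives only $1/e+\Theta(1/m)$.

The passage from $\ell$ to $m$ is a short application of a theorem of Ball [3]. Our contribution is the quadratic term, which comes from the weighted Grünbaum inequality of Section 4.

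## 2 Related Work

The closest work is [1], whose guarantee follows from Grünbaum's inequality [13]. Caplin and Nalebuff [8] had earlier used and extended this inequality in voting. Quantile fairness originates with Babichenko et al. [2] in the division of indivisible goods; see Jain et al. [14] for later progress. Bogomolnaia et al. [5] study worst-case guarantees for finitely many alternatives. We are not aware of earlier characterizations of unequal quantile guarantees over a convex set.

Letwin and Yaskin [17] extend Grünbaum's inequality to a halfspace that misses the centroid. Groemer [12] and Tanganelli Castrillón [20] show that near equality forces a body to be close to a cone, with estimates that depend on the dimension. Brunel et al. [7] study the inequality in metric measure spaces. These results treat one halfspace at a time, whereas we need an estimate that can be summed over agents.

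Our argument borrows several ideas. Eldan and Klartag [11] used variance bounds for quadratic functions to prove stability of the Brunn–Minkowski inequality. The variance bound we need is due to Letwin [16]. The extremal role of exponential variables for third moments appears in Chen and Klartag [10]. Replacing a convex body by the exponential measure on its cone is a known device; see Klartag [15].

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$. Volumes are taken within the affine hull.

### 3.1 Multi-Objective Markov Decision Processes

We use the model of [1]. A multi-objective Markov decision process (MOMDP) has $\ell\ge2$ state-action pairs and $n\ge2$ agents with rewards $R_1,\dots,R_n\in\mathbb R^\ell$. Policies are identified with their occupancy measures. For both average and discounted rewards, these form a polytope $\mathcal O$ inside the probability simplex of $\mathbb R^\ell$. With a single state, $\mathcal O$ is the whole simplex. The return of agent $i$ at $x\in\mathcal O$ is $\langle x,R_i\rangle$.

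**Definition 1 (quantile).** For $X$ uniform on $\mathcal O$, let $F_i(t)=\Pr[\langle X,R_i\rangle\le t]$. The *quantile* of agent $i$ at $x$ is $Q_i(x)=F_i(\langle x,R_i\rangle)$.

We use the same definition for linear functionals on any convex body $K\subset\mathbb R^d$. For a nonconstant functional, $F_i$ is continuous and strictly increasing on the range of returns, and $Q_i(X)$ is uniform on $[0,1]$. By the Brunn–Minkowski inequality, $Q_i^{1/d}$ is concave on $K$ and $F_i$ is log-concave.

### 3.2 Log-Concave Distributions

Log-concavity is preserved by affine images and independent sums. A random vector is *isotropic* if it has mean zero and identity covariance. We use four known results.

**Fact 1 (Letwin [16, Theorem 1.2]).** If $X$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}\langle MX,X\rangle\le8\|M\|^2$.

Any absolute constant would do, so the dimension-free Poincaré inequality of [4] also suffices. If $U$ is log-concave with $\mathbb E\,UU^{\top}\preceq C I$, then writing $U=\mathbb EU+\Sigma^{1/2}X$ and expanding gives $\operatorname{Var}\langle MU,U\rangle\lesssim C^2\|M\|^2$.

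**Fact 2 (reverse Hölder inequality [9]).** If $X$ is log-concave and $P$ is a polynomial of degree at most two, then $(\mathbb E|P(X)|^k)^{1/k}\le C_k\,\mathbb E|P(X)|$, where $C_k$ depends only on $k\ge1$.

**Fact 3 (Ball [3]; see [6, Section 2.5]).** If $\varphi$ is a positive log-concave probability density on $\mathbb R^r$, then
$$K=\Big\{y: r\int_0^\infty\varphi(\rho y)\rho^{r-1}d\rho\ge\varphi(0)\Big\}$$
is a convex body. By polar integration, $\varphi$ and the uniform distribution on $K$ give the same mass to each halfspace whose boundary contains the origin.

**Fact 4 (McCann [18]).** Probability densities $\rho_0,\rho_1$ on $\mathbb R^r$ with finite second moments have a coupling $(Y_0,Y_1)$ with the following property. For each $\lambda\in[0,1]$, the vector $Y_\lambda=(1-\lambda)Y_0+\lambda Y_1$ has a density $\rho_\lambda$, and almost surely
$$\rho_\lambda(Y_\lambda)\le\rho_0(Y_0)^{1-\lambda}\rho_1(Y_1)^\lambda .$$
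This is the change-of-variables formula for optimal transport, combined with the concavity of $\log\det$.

## 4 From the Occupancy Polytope to a Cone

We first observe that a broken promise is always witnessed in dimension $m-1$.

**Lemma 1.** Let $q\in(0,1]^n$, and suppose that no policy of a given MOMDP has $Q_i\ge q_i$ for all $i$. Then there are a set $S$ of at most $m$ agents, a convex body $K\subset\mathbb R^{m-1}$, and nonconstant linear functionals indexed by $S$, such that no point of $K$ has quantile at least $q_i$ for all $i\in S$.

*Proof.* Agents with constant return have $Q_i\equiv1$ and can be ignored. For the others, $Q_i(x)\ge q_i$ is equivalent to $\langle x,R_i\rangle\ge t_i$ for some threshold $t_i$. Let $S$ be a minimal set of agents whose constraints are infeasible in $\mathcal O$, and let $k=|S|$. Each constraint is feasible on its own, so Helly's theorem gives $2\le k\le m$.

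By the minimax theorem, there are $\lambda_i\ge0$ such that $h(x)=\sum_{i\in S}\lambda_i(\langle x,R_i\rangle-t_i)$ has a negative maximum on $\mathcal O$. Minimality of $S$ makes every $\lambda_i$ positive. For $X$ uniform on $\mathcal O$, put
$$Y_i=\lambda_i(\langle X,R_i\rangle-t_i)-h(X)/k .$$
Then $Y$ is log-concave, it lies in $H=\{y\in\mathbb R^S:\sum_i y_i=0\}$, and $\Pr[Y_i\le0]<q_i$ for all $i\in S$.

Adding a sufficiently small independent Gaussian vector in $H$ preserves these strict inequalities and gives $Y$ a positive density on $H$. Fact 3 now yields a convex body in $H$ of which $\{y_i\le0\}$ occupies a fraction less than $q_i$. Every point of this body has a nonpositive coordinate, so it fails some agent. Its product with $[0,1]^{m-k}$ is the required body. ∎

The next proposition is our main technical result. For a vector of independent centered standard exponentials, the third-moment matrix in a coordinate direction $\theta$ is $2\theta\theta^\top$. We show that one nearly exponential marginal is enough to force nearly the same matrix. The proof is in Appendix A.

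**Proposition 1 (dimension-free stability).** Let $X$ be an isotropic log-concave vector in any dimension at least two. Let $\theta$ be a unit vector and $\sigma,\delta\ge0$. Suppose that $L=1-\delta+\sigma\langle\theta,X\rangle$ satisfies $\Pr[L\ge t]\le e^{-t}$ for all $t\in\mathbb R$. Then
$$
\big\|\mathbb E[(L-\mathbb EL)XX^\top]-2\theta\theta^\top\big\|\lesssim\sqrt\delta+\delta .
$$

Summing this estimate over the agents strengthens Grünbaum's bound. For a probability vector $p$, define
$$D(p)=\|p\|^2-1/m .$$
If $u$ is uniform on a set of size $m$ that contains the support of $p$, then $D(p)=\|p-u\|^2$.

**Lemma 2 (weighted Grünbaum inequality).** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $K\subset\mathbb R^d$ be a convex body, where $d=m-1\ge1$. For any finite family of nonconstant linear functionals and any probability vector $p$ on that family,
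$$
\max_{x\in K}\sum_ip_iQ_i(x)^{1/d}\ \ge\ \frac{d+c_0D(p)}{m}.
$$

*Proof.* Assume that all $p_i>0$, and let $\Gamma$ be the maximum. Extend the concave functions $Q_i^{1/d}$ by $-\infty$ outside $K$. Their domains have a common interior, so the superdifferential of their weighted sum is the weighted sum of their superdifferentials [19, Theorem 23.8]. Applying this at a maximizer gives affine functions $A_i$ with
$$A_i\ge Q_i^{1/d}\text{ on }K,\qquad \sum_ip_iA_i\equiv\Gamma .$$

Let $U$ be uniform on $K$, and let $\xi$ be an independent Gamma variable with shape $m$ and scale one. The vector $Z=\xi\cdot(1,U)\in\mathbb R^m$ has density proportional to $e^{-z_0}$ on the cone over $K$, so it is log-concave. Let $X$ be an isotropic affine image of $Z$.

The variable $L_i=\xi(1-A_i(U))$ is linear in $Z$. It is at most $\xi(1-Q_i(U)^{1/d})$, which is standard exponential because its second factor is $\mathrm{Beta}(1,d)$. Hence Proposition 1 applies to $L_i$, with $\delta_i=1-\mathbb EL_i\ge0$ and some unit vector $\theta_i$. Moreover,
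$$\sum_ip_iL_i=(1-\Gamma)\xi. \tag{1}$$
Taking expectations gives $\Gamma=(d+\delta)/m$, where $\delta=\sum_ip_i\delta_i$. It remains to show that $D(p)\lesssim\delta$.

Put $W=(1,U)$. Since $\mathbb E[(\xi-m)\xi]=m$ and $\mathbb E[(\xi-m)\xi^2]=2m(m+1)$,
$$
\mathbb E[(\xi-m)(Z-\mathbb EZ)(Z-\mathbb EZ)^\top]=2m(m+1)\,\mathbb EWW^\top-2m^2\,(\mathbb EW)(\mathbb EW)^\top=2\operatorname{Cov}(Z).
$$
Thus $\mathbb E[(\xi-m)XX^\top]=2I$. Let $B=\sum_ip_i\theta_i\theta_i^\top$. By (1), Proposition 1, and the concavity of the square root,
$$\|B-(1-\Gamma)I\|\lesssim\sqrt\delta+\delta .$$
Since $B$ has trace one, the multiple of the identity closest to it is $I/m$. Therefore
$$
D(p)\le\sum_{i,j}p_ip_j\langle\theta_i,\theta_j\rangle^2-\frac1m=\Big\|B-\frac Im\Big\|^2\lesssim(\sqrt\delta+\delta)^2 .
$$
This proves the claim if $\delta\le1$. Otherwise $D(p)\le1\le\delta$. ∎

## 5 Unequal Guarantees in Policy Aggregation

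We now characterize the promises that can always be kept, and then compute what it costs to favor some agents.

### 5.1 Guaranteed Quantiles

**Definition 2 (guaranteed bonus vector).** Fix $n$ and $\ell$. A vector $b\in\mathbb R^n$ is *guaranteed* if every MOMDP with $n$ agents and $\ell$ state-action pairs has a policy $x$ with $Q_i(x)\ge q_me^{b_i}$ for all $i$. Let $\mathcal G$ be the set of guaranteed vectors.

Let $\Delta_{n,m}$ be the set of probability vectors in $\mathbb R^n$ with at most $m$ nonzero entries, and let
$$\mathcal B=\{b\in\mathbb R^n:\ \langle p,b\rangle\le D(p)\text{ for all }p\in\Delta_{n,m}\}.$$

**Theorem 1.** There is an absolute constant $c\in(0,1/4]$ such that, for all $n,\ell\ge2$,
$$c\,\mathcal B\ \subseteq\ \mathcal G\ \subseteq\ 2\,\mathcal B .$$
Every vector outside $2\mathcal B$ fails on some MOMDP with a single state.

*Proof.* We start with existence. Let $c=c_0/4$, $d=m-1$, and $b\in c\mathcal B$. Point masses $p$ give $b_i\le1/4$. Since $q_m\le1/2$, every promised quantile is less than one.

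Suppose that some MOMDP fails these promises, and take $S$ and $K$ from Lemma 1. The $d$th root of the promise to agent $i$ is $\frac dme^{b_i/d}$. The functions $Q_i^{1/d}$ are continuous and concave on $K$, so the minimax theorem gives a probability vector $w$ on $S$ with
$$\max_{x\in K}\sum_iw_iQ_i(x)^{1/d}<\frac dm\,z,\qquad\text{where } z=\sum_iw_ie^{b_i/d}.$$
By Lemma 2, $z>1+c_0D(w)/d$, and hence $d\log z>c_0D(w)/2$.

Define $p_i=w_ie^{b_i/d}/z$, so that $p\in\Delta_{n,m}$. Let $u$ be uniform on a set of $m$ agents containing $S$. By Pinsker's inequality,
$$
\langle p,b\rangle=d\log z+d\sum_{i:\,w_i>0}p_i\log\frac{p_i}{w_i}
>\frac{c_0}2\|w-u\|^2+\frac12\|p-w\|^2\ge\frac{c_0}4\|p-u\|^2=cD(p).
$$
This contradicts $b\in c\mathcal B$.

We turn to tightness. Fix $p\in\Delta_{n,m}$. We construct a single-state MOMDP in which every policy satisfies
$$\sum_ip_i\log Q_i(x)\le\sum_i(1-p_i)\log(1-p_i), \tag{2}$$
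where $0\log0=0$. If $p$ is a point mass, any instance works. Otherwise, relabel so that $p$ is supported on $\{1,\dots,m\}$, and set $p_j=0$ for $j>m$. Take $\ell$ actions. For $i\le m$, let
$$R_i(i)=-1,\qquad R_i(j)=\frac{p_j}{1-p_j}\quad(j\ne i),$$
and give all other agents zero reward. Then $\sum_ip_iR_i=0$.

For $i\le m$ and $-1\le t\le0$, the condition $\langle x,R_i\rangle\le t$ reads $\sum_{j\ne i}x_j/(1-p_j)\le1+t$. It cuts off a corner of the simplex, of relative volume
$$F_i(t)=(1+t)^{\ell-1}\prod_{j\ne i}(1-p_j).$$
The concave function $\log F_i$ therefore has left derivative $\ell-1$ at zero, and
$$\log Q_i(x)\le\sum_{j\ne i}\log(1-p_j)+(\ell-1)\langle x,R_i\rangle\qquad\text{for all }x\in\mathcal O .$$
Averaging with weights $p_i$ cancels the linear terms and gives (2).

Now let $b\in\mathcal G$. Using (2), $\sum_{i\le m}(1-p_i)=m-1$, and $\log y\le y-1$, we get
$$
\langle p,b\rangle\le\sum_{i\le m}(1-p_i)\log\frac{1-p_i}{1-1/m}\le\sum_{i\le m}\frac{(p_i-1/m)^2}{1-1/m}\le2D(p).
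$$
Hence $b\in2\mathcal B$. ∎

The set $\mathcal B$ contains $0$ and no strictly positive vector, so Theorem 1 is exact for equal promises. For uniform $p$ and $m=\ell$, our instance is, up to affine rescaling, that of [1] with the signs of the rewards reversed. The reversal is needed because the volume computed in [1] is that of the *better* policies.

The theorem also gives an explicit guarantee for any probability vector $w$ of entitlements. Since $2\langle p,w\rangle-\|w\|^2\le\|p\|^2$, some policy satisfies
$$Q_i(x)\ge q_m\exp\Big(c\big(2w_i-\|w\|^2-\tfrac1m\big)\Big)\qquad\text{for all }i.$$

**Computing the policy.** Given the oracles for $F_i^{-1}$ used in [1], it suffices to maximize the sum of returns over $\{x\in\mathcal O:\langle x,R_i\rangle\ge F_i^{-1}(q_me^{b_i})\text{ for all }i\}$. This linear program is feasible for all $b\in c\mathcal B$. Its optimum is Pareto optimal, because a dominating policy would also be feasible.

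### 5.2 The Price of Priority

**Corollary 1.** Let $1\le k\le m/2$ and $t>0$. Let $\eta$ be the least number such that $k$ given agents can be guaranteed $q_me^{t-\eta}$ while all others are guaranteed $q_me^{-\eta}$. Then
$$\eta=\Theta\big(\min\{t,\ kt^2+kt/m\}\big).$$

*Proof.* Let $a$ equal $t$ on the favored agents and zero elsewhere. Since $0\in\mathcal G$, we have $\eta\le t$. For $p\in\Delta_{n,m}$, and $u$ uniform on $m$ agents that include the support of $p$,
$$\langle p,a\rangle=\langle p-u,a\rangle+\langle u,a\rangle\le cD(p)+\frac{kt^2}{4c}+\frac{kt}m .$$
Theorem 1 thus gives $\eta\le kt^2/(4c)+kt/m$.

For the lower bound, let $y=\min\{1/2,kt/8\}$. Let $p$ spread mass $k/m+y$ evenly over the favored agents and the rest evenly over $m-k$ others. Then $D(p)=y^2/k+y^2/(m-k)\le2y^2/k$, and Theorem 1 gives
$$\eta\ge\frac{kt}m+ty-\frac{4y^2}k\ge\frac{kt}m+\min\Big\{\frac t4,\frac{kt^2}{16}\Big\}. \qquad ∎$$

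**Corollary 2.** Let $a\in\mathbb R^n_{\ge0}$. If $\|a\|\le c/\sqrt m$, then every MOMDP has a policy with $Q_i(x)\ge e^{a_i-1}$ for all $i$. Conversely, if every MOMDP has such a policy and $a$ has at most $m$ nonzero entries, then $\|a\|\le4/\sqrt m$.

*Proof.* Let $\gamma=1+\log q_m=\sum_{j\ge1}\frac{m^{-j}}{j(j+1)}\ge\frac1{2m}$. Every $p\in\Delta_{n,m}$ has $\|p\|\ge1/\sqrt m$, so $\langle p,a\rangle\le c\|p\|^2\le cD(p)+\gamma$. Now apply Theorem 1 to $b_i=a_i-\gamma$.

For the converse, (2) and $\log(1-p_i)\le-p_i$ give $\langle p,a\rangle\le\|p\|^2$ on $\Delta_{n,m}$. Assume $a\ne0$, and let $u$ be uniform on $m$ agents that include its support. Take
$$p=(1-\lambda)u+\lambda\frac a{\|a\|_1},\qquad\lambda=\frac{\|a\|_1}{\sqrt m\,\|a\|}\le1 .$$
Then $\langle p,a\rangle\ge\|a\|/\sqrt m$ and $\|p\|\le2/\sqrt m$, and the bound follows. ∎

## 6 Discussion

Our characterization has two limitations. The first is that we have not computed the constant $c$, and the value implicit in the proof is small. This does not affect the linear program, which keeps any promise that is feasible in the given instance.

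The second is that we determine $\mathcal G$ only up to a constant dilation. We conjecture that the instances in (2) are the worst ones, that is, that quantiles $(q^{(1)},\dots,q^{(n)})$ can be guaranteed exactly when
$$\prod_i (q^{(i)})^{p_i}\le\prod_i(1-p_i)^{1-p_i}\qquad\text{for all }p\in\Delta_{n,m}.$$
Necessity follows from (2). We have not proved sufficiency.

## A Proof of Proposition 1

If $\sigma=0$, the tail assumption at $t=1-\delta$ forces $\delta\ge1$, and the claim is immediate. Assume that $\sigma>0$.

Let $Y$ be the projection of $X$ onto $\theta^\perp$, and let $\varphi(t,y)$ be a log-concave density of $(L,Y)$. Let $f(t)=\int\varphi(t,y)\,dy$, and let $\mathcal I$ be the interior of the support of $f$. For $t\in\mathcal I$, let $\mu_t$ be the distribution with density $\varphi(t,\cdot)/f(t)$, and define
$$T(t)=\Pr[L\ge t],\qquad r(t)=\frac{f(t)}{T(t)},\qquad s(t)=-\log T(t)-t .$$
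By assumption $s\ge0$. Since $T$ is log-concave, $s$ is convex and $s'=r-1$ is nondecreasing. The variable $\zeta=L+s(L)=-\log T(L)$ is standard exponential, so $\mathbb Es(L)=\delta$ and $\mathbb E|L|\le1+\delta$.

Fact 2 gives $\sigma\lesssim1+\delta$. Fact 1 and the Cauchy–Schwarz inequality give $\|\mathbb E[\langle\theta,X\rangle XX^\top]\|\le\sqrt8$. This proves the proposition when $\delta$ exceeds any fixed positive constant, so we assume that $\delta$ is sufficiently small. From here on we use only $\mathbb Es(L)\le\delta$, so we may also assume that $\delta>0$. Implicit constants may depend on the exponents $k$ and $\alpha$ below, of which we use finitely many values.

**The marginal distribution.** By Fact 2, every fixed moment of $L$ is bounded, and hence so is every fixed moment of $s(L)=\zeta-L$. For $\alpha\ge3/4$, Hölder's inequality gives
$$\mathbb E[(1+|L|)^ks(L)^\alpha]\le\delta^{3/4}\big(\mathbb E[(1+|L|)^{4k}s(L)^{4\alpha-3}]\big)^{1/4}\lesssim\delta^{3/4}. \tag{3}$$
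Comparing the first three moments of $L$ with those of $\zeta=L+s(L)$, we obtain
$$\sigma^2=1+O(\delta^{3/4}),\qquad\mathbb E(L-\mathbb EL)^3=2+O(\delta^{3/4}). \tag{4}$$

The events $\{\zeta\le1\}$ and $\{\zeta\ge5\}$ have constant probability. By Markov's inequality, $\mathcal I$ contains a point at most $1$ and a point at least $4$ at which $s\lesssim\delta$. Convexity gives $0\le s\lesssim\delta$ on $[1,4]$, and hence $|r-1|\lesssim\delta$ on $J=[2,3]$. The convex function
$$V(t)=-t-\log f(t)=s(t)-\log r(t)$$
therefore satisfies $|V|\lesssim\delta$ on $J$. In particular, $f\gtrsim1$ on $J$.

Let $\varepsilon(t)=\delta+\max\{V(t),0\}$. We claim that
$$\mathbb E[(1+|L|)^k\varepsilon(L)^\alpha]\lesssim\sqrt\delta\qquad\text{for }\alpha\ge3/4. \tag{5}$$
By (3), it is enough to prove this with $H=\max\{-\log r,0\}$ in place of $\varepsilon$.

Fix $u>0$. The set $\{H>u\}$, if nonempty, is an initial interval of $\mathcal I$ on which $s'\le-(1-e^{-u})$. Since $s\ge0$, its right endpoint $w$ is finite. On this interval we have $s(t)\ge(1-e^{-u})(w-t)$ and $f\le r\le e^{-u}$. If the interval has probability $\pi_u$, the density bound implies $\mathbb E(w-L)_+\ge e^u\pi_u^2/2$. Thus $\delta\ge(e^u-1)\pi_u^2/2$, and
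$$\mathbb EH(L)^\alpha\le\sqrt{2\delta}\int_0^\infty\frac{\alpha u^{\alpha-1}}{\sqrt{e^u-1}}\,du\lesssim\sqrt\delta .$$
The integral converges because $\alpha>1/2$.

It remains to insert the weight $(1+|L|)^k$. On $\{-1\le L\le2\}$ the weight is bounded. On $\{L>2\}$ we have $H(L)\lesssim\delta$. On $\{L<-1\}$ we have $s(L)\ge1$, so this event has probability at most $\delta$ and contributes $O(\delta^{3/4})$ by Hölder's inequality. This proves (5).

**Interpolating between sections.** Call a polynomial $P(t,y)$ *admissible* if it has degree at most two and $\mathbb EP(L,Y)^4\lesssim1$. For such a polynomial, put
$$g(t)=\int P(t,y)\,d\mu_t(y),\qquad\nu(t)=\Big(\int P(t,y)^4\,d\mu_t(y)\Big)^{1/4}.$$
Since $f\gtrsim1$ on $J$, we have $\int_J|g|\le\int_J\nu\lesssim1$.

Given $t_0,t_1\in\mathcal I$, couple $\mu_{t_0}$ and $\mu_{t_1}$ as in Fact 4. Let $t_\lambda=(1-\lambda)t_0+\lambda t_1$ and
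$$h(\lambda)=\mathbb EP(t_\lambda,Y_\lambda).$$
This is a polynomial in $\lambda$ of degree at most $\deg P$, and $h(1)=g(t_1)$. By Fact 4 and the log-concavity of $\varphi$, the law of $Y_\lambda$ has a density $\omega\le e^{\kappa_\lambda}$ with respect to $\mu_{t_\lambda}$, where
$$\kappa_\lambda=(1-\lambda)V(t_0)+\lambda V(t_1)-V(t_\lambda)\ge0 .$$
Suppose that $\kappa_\lambda\le1$. Then $|\omega-1|\le2$ and $\int|\omega-1|\,d\mu_{t_\lambda}=2\int(\omega-1)_+\,d\mu_{t_\lambda}\lesssim\kappa_\lambda$. Hölder's inequality gives
$$|h(\lambda)-g(t_\lambda)|\lesssim\kappa_\lambda^{3/4}\,\nu(t_\lambda). \tag{6}$$

**Extrapolating from $J$.** We show that every admissible polynomial satisfies
$$\sup_J|g|+\mathbb E[(1+|L|)^2|g(L)|]\lesssim\int_J|g|+\sqrt\delta . \tag{7}$$
Fix $t_1\in\mathcal I$, and choose $t_0\in\{9/4,11/4\}$ with $|t_1-t_0|\ge1/4$. Let
$$\lambda_0=\frac1{12\,(1+|t_1|+\varepsilon(t_1))}.$$
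For $0\le\lambda\le\lambda_0$, we have $t_\lambda\in J$ and $\kappa_\lambda\le O(\delta)+\lambda\varepsilon(t_1)$. Hence $\kappa_\lambda\le1$ and $\kappa_\lambda\lesssim\varepsilon(t_1)$. Integrating (6) and changing variables from $\lambda$ to $t_\lambda$ gives
$$\int_0^{\lambda_0}|h|\lesssim\int_J|g|+\varepsilon(t_1)^{3/4}.$$
Every polynomial $h$ of degree at most two satisfies $|h(1)|\lesssim\lambda_0^{-3}\int_0^{\lambda_0}|h|$, by rescaling and the equivalence of norms in dimension three. Therefore
$$|g(t_1)|\lesssim(1+|t_1|+\varepsilon(t_1))^3\Big(\int_J|g|+\varepsilon(t_1)^{3/4}\Big).$$
Together with (5) and the bound $\varepsilon\lesssim\delta$ on $J$, this proves (7).

**Conditional means.** Let $P=\langle v,y\rangle$ for a unit vector $v\in\theta^\perp$. It is admissible by Fact 2. Apply (6) with $t_0=2$ and $t_1=3$. Here $h$ is affine and $\kappa_\lambda\lesssim\delta$, so some affine function $\psi$ satisfies $\int_J|g-\psi|\lesssim\delta^{3/4}$. The coefficients of $\psi$ are bounded because $\int_J|g|\lesssim1$. Thus $P-\psi(t)$ is admissible, and (7) yields
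$$\sup_J|g-\psi|+\mathbb E[(1+|L|)^2|g(L)-\psi(L)|]\lesssim\sqrt\delta .$$
Isotropy gives $\mathbb Eg(L)=\mathbb E[Lg(L)]=0$. Hence $\mathbb E\psi(L)$ and $\mathbb E[L\psi(L)]$ are $O(\sqrt\delta)$, and by (4) so are both coefficients of $\psi$. Writing $\bar y(t)$ for the mean of $\mu_t$ and taking the supremum over $v$, we conclude that
$$\sup_{t\in J}\|\bar y(t)\|\lesssim\sqrt\delta,\qquad\big\|\mathbb E[(L-\mathbb EL)^2Y]\big\|\lesssim\sqrt\delta . \tag{8}$$

**Conditional second moments.** Let $M$ be a symmetric operator on $\theta^\perp$ with $\|M\|=1$, and let $P=\langle My,y\rangle-\operatorname{tr}M$. It is admissible by Facts 1 and 2. We show that $g$ is nearly constant on $J$ by a tensor power argument.

Let $N=\lceil1/\delta\rceil$, and draw $(\tau,Y^1,\dots,Y^N)$ from the log-concave density proportional to
$$\mathbf 1_J(t)\prod_{j=1}^Ne^t\varphi(t,y^j).$$
Given $\tau$, the vectors $Y^j$ are independent with law $\mu_\tau$. The density of $\tau$ is proportional to $e^{-NV}$ on $J$, so it lies between two positive absolute constants.

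The vector $\mathbf Y=(Y^1,\dots,Y^N)$ is log-concave. For $\mathbf v=(v_1,\dots,v_N)$, conditional independence gives
$$\mathbb E\langle\mathbf v,\mathbf Y\rangle^2\le\sum_j\mathbb E\langle v_j,Y^j\rangle^2+\mathbb E\Big\langle\sum_jv_j,\ \bar y(\tau)\Big\rangle^2\lesssim(1+N\delta)\|\mathbf v\|^2\lesssim\|\mathbf v\|^2 .$$
For the first term we used the isotropy of $Y$ and the fact that the density of $\tau$ is at most a constant times $f$. For the second we used (8).

Now apply the remark after Fact 1 to the block-diagonal matrix with $N$ copies of $M$. By the law of total variance,
$$N^2\operatorname{Var}g(\tau)\le\operatorname{Var}\sum_{j=1}^N\langle MY^j,Y^j\rangle\lesssim N .$$
Thus $\beta=\mathbb Eg(\tau)$ satisfies $\int_J|g-\beta|\lesssim\sqrt\delta$ and $|\beta|\lesssim1$. Applying (7) to $P-\beta$ gives
$$\big|\mathbb E[(L-\mathbb EL)\langle MY,Y\rangle]\big|=\big|\mathbb E[(L-\mathbb EL)(g(L)-\beta)]\big|\lesssim\sqrt\delta . \tag{9}$$

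**Assembling the matrix.** Decompose $\mathbb E[(L-\mathbb EL)XX^\top]$ into blocks along $\mathbb R\theta\oplus\theta^\perp$. The first diagonal block is $\sigma^{-2}\mathbb E(L-\mathbb EL)^3=2+O(\sqrt\delta)$, by (4). The off-diagonal block is $\sigma^{-1}\mathbb E[(L-\mathbb EL)^2Y]$, which has norm $O(\sqrt\delta)$ by (8). The remaining block has Hilbert–Schmidt norm $O(\sqrt\delta)$, because (9) holds for every symmetric $M$ of norm one. ∎
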